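# The Value of Espionage in Strategic Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work measures how hard it is to exploit espionage in strategic argumentation. We determine how much it can gain. We give a randomized strategy that knows nothing of the opposing arguments, yet wins with probability at least $1/Z$ whenever a spy could force a win. For a proponent under the grounded semantics, or seeking credulous stable acceptance, $Z=\sum_M(u-|M|)!$, where $M$ ranges over her minimal moves and $u$ counts her arguments that are compatible with her claim. For this player the bound is exact at every position, and the optimal move probabilities are unique. For other players and aims we prove exactness under stated restrictions. Under the grounded semantics the strategy runs in expected polynomial time with an NP oracle. Enforced with public coins on fixed hands, it lets neither collusion nor espionage alter the outcome undetected. Where the bound is exact, no standard that makes espionage useless has a smaller worst-case cost.

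## 1 Introduction

In strategic argumentation two players alternately move private arguments into a shared pool, each trying to settle the status of one focal argument [Governatori et al., 2014; Governatori et al., 2021]. The game can be corrupted by *espionage*, where a player learns the other's arguments, and by *collusion*, where the players arrange the result. [Maher, 2016a; 2016b] shows that exploiting such corruption is often computationally harder than honest play.

[Maher, 2020] adds an audit, which checks that play meets a standard. A standard is justified if it never costs a player a better move. That paper proves that requiring minimal moves is justified, and asks whether one can go further, for example by forbidding moves that attack the player's own arguments. It also observes that no justified standard can expose all collusion, because honest play leaves choices that corrupt players can exploit.

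This raises a question that, to our knowledge, has not been studied. *How much are those choices worth to a spy, and how should a player make them without spying?*

**Example 1.** The pool contains the focal argument $a$ and two attackers $b_1,b_2$. The proponent $P$ wants $a$ in the grounded extension and holds $x,y,z$. Argument $y$ attacks $b_1$, argument $z$ attacks $b_2$, and $x$ attacks all of $b_1,b_2,y,z$. Her minimal moves are $\{x\}$ and $\{y,z\}$.

Suppose her opponent holds just one argument $t$, which attacks all these arguments except $a$. If only $x$ attacks $t$, then $\{y,z\}$ wins and $\{x\}$ loses. If only $y$ attacks $t$, the reverse is true. A spy knows which move to make, and an honest player must guess.

We will see that $P$ should play $\{x\}$ with probability $2/3$, although it injures her other arguments. If she continues correctly, she wins at least a third of the time against every hand that a spy could beat. No strategy guarantees more.

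In general, a player with $u$ usable arguments should choose a minimal move $M$ with probability proportional to $(u-|M|)!$. The sum $Z$ of these weights bounds the advantage of a spy, for both players and all the aims we consider.

We prove that the advantage is exactly $Z$ for one player in each game. No condition on the position is needed in the grounded game or for the existential, universal and unrejected aims. The other aims need a consistency condition on her hand. For either player, the advantage is exactly $Z$ once three idle arguments are added to the pool, provided her usable arguments are compatible with the focal argument. We then show how to play this rule with the oracle used for ordinary honest play, and how to turn it into a standard.

Strategies against an unknown hand are often derived from a probabilistic model of the opponent, as in [Rienstra et al., 2013]. We assume no model, and instead compare with an informed player, as in competitive analysis [Sleator and Tarjan, 1985]. [Rahwan et al., 2009] characterizes when agents gain nothing by withholding arguments in a one-shot mechanism. That is a yes-or-no property, whereas we measure the loss from ignorance over a whole dispute.

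## 2 Background

### 2.1 Abstract Argumentation

A *framework* is a finite set of arguments with an attack relation [Dung, 1995]. A set is *conflict-free* if it contains no attack. It is *admissible* if, in addition, it attacks every attacker of its members. A *stable extension* is a conflict-free set that attacks every argument outside it.

The *grounded extension* is built by repeatedly *accepting* an argument whose attackers are all rejected, and *rejecting* the arguments it attacks. Grounded and stable extensions are admissible. A framework is *decided* if this process accepts or rejects every argument.

We use three elementary facts.

- **(F1)** In a decided framework, the grounded extension is the only stable extension.
- **(F2)** If an argument outside a stable extension $E$ is deleted, $E$ remains stable. If an argument outside the grounded extension is deleted, the grounded extension loses no member.
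- **(F3)** Adding an argument changes neither the grounded nor the stable extensions if, in the enlarged framework, it has an unattacked attacker.

### 2.2 Computational Complexity

We assume familiarity with the polynomial hierarchy and with the classes BPP and #P. A superscript denotes an oracle. Following [Maher, 2020], $AV$ is the *aim verification* problem, which asks whether a given framework satisfies a player's aim.

## 3 Strategic Argumentation

The players are $P$ and $O$. A move adds a set of the mover's private arguments to the pool. It is *effective* if her aim then holds, and *minimal* if it is effective and no proper subset is. Only effective moves are legal, and a player who has none on her turn loses.

In the *grounded game*, $P$ wants the focal argument $a$ in the grounded extension. For the stable semantics, let $n^+$ and $n^-$ count the stable extensions that do and do not contain $a$. The aims of [Maher, 2020] for $P$ are then those in Table 1. In each game, $O$'s aim is the negation of $P$'s. In a decided framework, each of $P$'s aims holds exactly when $a$ is accepted.

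| Game | Aim of $P$ | Claimant | $y$ is live when |
|---|---|---|---|
| Grounded | $a$ is accepted | $P$ | $\{a,y\}$ is conflict-free |
| Existential | $n^+\ge1$ | $P$ | $\{a,y\}$ is conflict-free |
| Universal, unrejected | $n^-=0$ | $O$ | $y$ does not attack itself |
| Uncontested | $n^+\ge1$ and $n^-=0$ | $P$ | always |
| Plurality, majority | $n^+>n^-$ | $P$ | always |
| Supermajority | $n^+\ge2n^-$ | $O$ | always |

*Table 1: The games, their claimants, and their live arguments.*

In a stable game, the *claimant* is the player whose aim fails when there is no stable extension. In the grounded game it is $P$. The other player is the *respondent*.

We take the view of one player, and call the other her *adversary*. A *position* consists of the pool $C$, with $a\in C$, her hand $R$, and the attacks on the *known* arguments $K=C\cup R$. It is her turn, her aim fails in $C$, and she has an effective move.

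A *hidden hand* $H$ is any finite set of further arguments, together with arbitrary attacks that involve them. The player sees a hidden argument, and its attacks to and from the arguments she knows, only when it is played. A *spy* sees all of $H$ at the start. We call $H$ *winnable* if a spy can force a win against it.

A *blind strategy* chooses an effective move whenever there is one, possibly at random, using only what the player has seen. It *secures* probability $p$ against $H$ if it wins with probability at least $p$ however the adversary plays $H$. Its *guarantee* is the largest $p$ that it secures against every winnable hand.

**The Value of Espionage Problem**

**Instance** A game, a player and a position.

**Question** What is the reciprocal of the supremum of the guarantees of blind strategies?

We call this number the *value of espionage*. A value of 1 means that spying gains nothing.

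Some arguments present no real choice. Let $U\subseteq R$ be the set of *live* arguments, as defined in Table 1, and let $u=|U|$. In the first three rows, the claimant needs one extension as a witness, and no witness contains a non-live argument. By (F2), deleting non-live arguments preserves the claimant's aim. Hence adding them preserves the respondent's aim.

Put $D=\emptyset$ if the player is the claimant, and $D=R\setminus U$ otherwise. For $X\subseteq R$, call $X\cap U$ its *live part*, and put $X^*=(X\cap U)\cup D$. In every game, and whatever the adversary has played, replacing $X$ by $X^*$ preserves the player's aim.

A *core* is a minimal set $M\subseteq U$ such that $M\cup D$ is effective. The live part of every effective move contains a core. When $D=\emptyset$, the cores are exactly the minimal moves. Define

$$Z=\sum_{M\text{ a core}}(u-|M|)!\,.$$

## 4 Honest Play

The *factorial rule* is the following blind strategy. At each turn, choose a core $M$ of the current position with probability $(u-|M|)!/Z$. Then play a minimal effective subset of $M\cup D$, selected in some fixed way. This is a minimal move, and its live part is $M$.

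Fix a hidden hand $H$. A *state* $(X,Y)$ records the sets $X\subseteq R$ and $Y\subseteq H$ played so far. It is *good* if the player's aim holds in $C\cup X\cup Y$. A good state is *winning* if a spy can force a win from it, with the adversary to move.

Call a family of good states *safe* if, for each member $(X,Y)$ and each $Y'$ with $Y\subseteq Y'\subseteq H$, it has a member $(X',Y')$ with $X'\supseteq X$. All members of a safe family are winning, since the spy can always return to the family and the game is finite.

The winning states themselves form a safe family. Indeed, let $(X,Y)$ be winning and $Y'\supseteq Y$. If $(X,Y')$ is not good, then $Y'\setminus Y$ is a legal move, to which the spy has a winning reply. If it is good, then any state the adversary can reach from it in one move can also be reached in one move from $(X,Y)$. So it is winning.

The next lemma adapts the dominance theorem of [Maher, 2020] to cores.

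**Lemma 2.** *If $H$ is winnable, there is a core $M$ such that every effective subset of $M\cup D$ is a winning move.*

**Proof.** Consider the good states $(W,Y)$ such that $W\subseteq X^*$ for some winning $(X,Y)$. Given such a state and $Y'\supseteq Y$, choose a winning $(X',Y')$ with $X'\supseteq X$. Then $((X')^*,Y')$ is in the family, and $(X')^*\supseteq W$. So the family is safe.

Now take a winning first move $X$ and a core $M\subseteq X\cap U$. Since $M\cup D\subseteq X^*$, every effective subset of $M\cup D$ leads to a state in the family. $\Box$

**Theorem 3.** *In every game, for either player and at every position, the factorial rule has guarantee at least $1/Z$. Moreover, $Z\le u!$.*

**Proof.** The inequality follows by the counting argument of [Lubell, 1966]. For each core $M$, there are at least $(u-|M|)!$ orderings of $U$ that have $M$ as an initial segment. No ordering has two cores as initial segments, because cores are incomparable.

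For the guarantee, use induction on $|R|$. Let $H$ be winnable, and take $M$ from Lemma 2. With probability $(u-|M|)!/Z$, the rule chooses $M$ and so makes a winning move. If the adversary cannot reply, the player has won.

Otherwise, the reply leads to a position with a smaller hand, with live arguments $U\setminus M$, and at which the remaining hidden hand is winnable. By induction and the inequality, the rule wins from there with probability at least $1/(u-|M|)!$. The product of the two probabilities is $1/Z$. $\Box$

## 5 The Value of Espionage

The proof of Theorem 3 assumes the worst about the future: every live argument kept in hand may have to be played, in one correct order. We now show that this can happen from any position in a large class.

Call a position *tight* if the value of espionage is exactly $Z$, and every blind strategy with guarantee $1/Z$ makes a first move with live part $M$ with probability exactly $(u-|M|)!/Z$, for each core $M$.

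**Theorem 4.** *In the grounded, existential, universal and unrejected games, every position of the claimant is tight.*

*In the uncontested, plurality and majority games, a position of $P$ is tight if $\{a,y\}$ is conflict-free for all $y\in R$. In the supermajority game, a position of $O$ is tight if no member of $R$ attacks itself.*

To *pad* a position, add three new arguments $b,c,d$ to the pool. Here $d$ attacks $b$, $b$ attacks $a$, and every live argument attacks $c$. Since $b$ is always rejected and $c$ attacks nothing, padding changes neither the effective moves nor $Z$.

**Theorem 5.** *In every game and for either player, if $\{a,y\}$ is conflict-free for all live $y$, then the padded position is tight. In the grounded and existential games this condition always holds.*

### 5.1 Secrets and Traps

Both proofs use the same plan. A *secret* $\omega=(M;y_1,\dots,y_r)$ is a core $M$ together with an ordering of $U\setminus M$. There are $Z$ secrets. Put

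$$X_i=M\cup\{y_1,\dots,y_i\},\qquad V_i=U\setminus X_i\qquad(0\le i\le r).$$

The hidden hand $H_\omega$ consists of the following $(r+1)^2$ arguments:

- an argument $k$;
- arguments $g_1,\dots,g_r$;
- for each $0\le i\le r$ and $y\in V_i$, two *trap arguments of stage $i$*, called $p_{i,y}$ and $q_{i,y}$.

The $g_i$ force the player to keep moving, and the traps punish a departure from the secret. Let $Y_0=\emptyset$, and $Y_i=\{k,g_1,\dots,g_i\}$ for $i\ge1$. The *level* of $Y\subseteq H_\omega$ is the largest $i$ with $g_i\in Y$, or 0 if there is none. We will choose attacks with four properties.

- **(a)** If $Y$ has level $i$, then $(X_i\cup D,Y)$ is good.
- **(b)** If $i\ge1$ and $X\cap U=X_{i-1}$, then $(X,Y_i)$ is not good.
- **(c)** If $y\in X\cap V_i$, then $(X,\;Y_i\cup\{k,p_{i,y},q_{i,y}\})$ is not good.
- **(d)** The attacks on $K\cup Y_i$ depend only on $X_0,\dots,X_{i-1}$.

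**Lemma 6.** *Suppose (a)–(d) hold for every secret. Then the position is tight. Against $H_\omega$, the first move $M\cup D$ wins, and every first move with a different live part loses.*

**Proof.** By (a), the states $(X_i\cup D,Y)$ with $Y$ of level $i$ form a safe family. So $M\cup D$ wins, and $H_\omega$ is winnable.

Let the adversary play as follows. Suppose she has played $Y_i$ and the player has just moved, bringing her total to $X$. If $X$ contains some $y\in V_i$, the adversary adds $p_{i,y}$, $q_{i,y}$ and, if necessary, $k$. This wins, because (c) applies to $X$ and all its supersets.

Otherwise $X\cap U=X_i$. For $i=0$ this follows from the minimality of $M$, and for $i\ge1$ it follows from (b). If $i<r$, the adversary now plays $Y_{i+1}\setminus Y_i$, which is legal by (b). Thus the player can win only if her successive totals have live parts $X_0,X_1,\dots,X_r$.

Fix a blind strategy with guarantee $\gamma$. Run it in an experiment where, as long as its live parts $X_0,\dots,X_i$ follow some secret and $X_i\ne U$, it is answered by $Y_{i+1}\setminus Y_i$. By (d), the attacks shown to it can be computed from its own moves. So the experiment does not depend on a secret.

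Let $\mu(\omega)$ be the probability that the experiment produces the whole sequence of $\omega$. These events are disjoint. Play against $H_\omega$ agrees with the experiment until the player departs from $\omega$, so $\gamma\le\mu(\omega)$.

Let $\pi_M$ be the probability that the first move has live part $M$. Summing over the secrets with core $M$ gives

$$\gamma\,(u-|M|)!\le\pi_M .$$

Summing over cores gives $\gamma Z\le1$, and Theorem 3 shows that this is attained. If $\gamma=1/Z$, every displayed inequality must be an equality. $\Box$

Each construction protects a set $T\subseteq C$. In both, $g_i$ is unattacked, and it attacks

- every member of $K\setminus(T\cup V_{i-1})$, and
- every trap argument of a stage less than $i$.

The attacks between $k$ and $K$ will not depend on the secret, so (d) holds. Note that no member of $V_{i-1}$ is attacked by any of $g_1,\dots,g_i$. The use of a new argument that attacks all but a chosen few is familiar from work on strong equivalence [Oikarinen and Woltran, 2011].

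### 5.2 The Claimant

**Proof of Theorem 4.** Here $D=\emptyset$, so cores are nonempty. Let $T=\{a\}$ if the player is $P$, and $T=\emptyset$ if she is $O$. The hypotheses say that $T\cup\{y\}$ is conflict-free for every live $y$. Add the following attacks.

- $k$ attacks itself and the members of $T$. Every member of $K\setminus T$ attacks $k$.
- $y$ attacks $p_{i,y}$, which attacks $q_{i,y}$, which attacks $y$.
- Both $p_{i,y}$ and $q_{i,y}$ attack $k$ and every member of $K\setminus(T\cup\{y\})$.

*Property (a).* Consider the framework on $C\cup X_i\cup Y$, where $Y$ has level $i$. The $g$'s that are present are accepted, and trap arguments of stages below $i$ are rejected. There are three cases.

1. $Y$ contains a trap argument of some stage $j\ge i$. The argument $y$ of any such trap lies in $V_j$, so it is absent. Hence $p_{j,y}$ is unattacked if present, and otherwise $q_{j,y}$ is unattacked. So all trap arguments are accepted or rejected, and an accepted one rejects $k$ and all known arguments present outside $T$. The members of $T$ are then accepted. The framework is decided, and $a$ is accepted exactly when the player is $P$. So her aim holds.

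2. There is no such trap argument, and $i\ge1$. Then $g_i$ rejects all known arguments present outside $T\cup\{y_i\}$. Since $T\cup\{y_i\}$ is conflict-free, $y_i$ is accepted. It rejects $k$, so the members of $T$ are accepted. Again the framework is decided in the player's favour.

3. There is no such trap argument, and $i=0$. Then $Y\subseteq\{k\}$. As $M$ is effective, it suffices to show that adding $k$ to $C\cup M$ changes no extension.

   In a stable game, $M$ is nonempty and is not attacked by $T$. So every stable extension has a member outside $T$, attacks $k$, and remains stable. No new stable extension arises, because $k$ attacks itself.

   In the grounded game, $a$ has an attacker, since $P$'s aim fails in $C$. The grounded extension of $C\cup M$ is nonempty, so some argument other than $a$ is unattacked. It attacks $k$ and remains unattacked, so (F3) applies.

*Property (b).* Here $g_i$ is unattacked, and it attacks every known argument present outside $T$. These are all the attackers of $k$ that are present, apart from $k$ itself. So no admissible set contains or attacks $k$. Hence there is no stable extension, and no member of $T$ is in the grounded extension. The claimant's aim fails.

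*Property (c).* Write $p=p_{i,y}$ and $q=q_{i,y}$, and let $E$ be admissible. The only attacker of $p$ present is $y$, and the only attacker of $q$ present is $p$. Every attacker of $y$ present is attacked by $p$.

If $p\in E$, then $E$ attacks $y$, so $E$ contains an argument attacked by $p$. This is impossible, so $p\notin E$. Then $E$ does not attack $q$, so $y\notin E$. Therefore $E$ does not attack $p$, and so it contains neither $q$ nor any member of $K\setminus(T\cup\{y\})$.

Thus $E$ neither contains nor attacks $k$, and the claimant's aim fails as in (b). Lemma 6 completes the proof. $\Box$

In particular, the strengthenings of minimality considered in [Maher, 2020] are not available for this player.

**Corollary 7.** *At a position covered by Theorem 4, each minimal move is the only winning minimal move against some hidden hand of at most $u^2$ arguments.*

*Consequently, if all hidden hands are possible, no justified standard permits only a proper subset of the minimal moves there, whether or not the excluded moves cause self-injury.*

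**Proof.** Apply Lemma 6 to a secret whose core is the given move, noting that $r+1\le u$. $\Box$

### 5.3 Either Player

The traps above do their damage by leaving the dispute unsettled, and this hurts only a claimant. With padding we can build traps that decide it against either player.

**Proof of Theorem 5.** Now $C$ and $K$ include $b,c,d$. Let $\tau=a$ if the player is $P$, and $\tau=b$ if she is $O$. Put $T=\{a,\tau,c\}$. No member of $T$ attacks a live argument. Add the following attacks.

- $k$ attacks $\tau$. Every member of $K\setminus T$ attacks $k$.
- $p_{i,y}$ attacks $k$ and every member of $K\setminus(T\cup\{y\})$.
- $q_{i,y}$ attacks $\tau$. It is attacked by $c$ and by every member of $K\setminus(T\cup\{y\})$.

Apart from case 3 below, we meet only decided frameworks. In these, $U$ is nonempty, so $a$ does not attack itself. Also, every known argument present outside $T$ is rejected, except possibly one live argument, which does not attack $a$. So $\tau$ is accepted exactly when no hidden attacker of $\tau$ is accepted. The player's aim holds exactly when $\tau$ is accepted: if she is $O$, then $a$ is accepted exactly when $b$ is rejected.

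*Property (a).* As before, the $g$'s are accepted and trap arguments of stages below $i$ are rejected.

1. $Y$ contains some $p_{j,y}$ with $j\ge i$. Every such argument is unattacked. As $y$ is absent, $p_{j,y}$ rejects $k$ and all known arguments present outside $T$. So $c$ is accepted, and it rejects all the $q$'s. Hence $\tau$ is accepted.

2. There is no such $p_{j,y}$, and $i\ge1$. Then $g_i$ rejects all known arguments present outside $T\cup\{y_i\}$, and $y_i$ is accepted. It rejects $k$ and $c$. It also rejects every $q_{j,y}$ with $j\ge i$, because there $y\ne y_i$. Hence $\tau$ is accepted.

3. There is no such $p_{j,y}$, and $i=0$. Then $d$ is unattacked, and it attacks every member of $Y$. By (F3) the extensions are those of $C\cup M\cup D$, where the aim holds.

*Property (b).* Here $g_i$ rejects all known arguments present outside $T$. So $c$ and $k$ are accepted, and $\tau$ is rejected.

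*Property (c).* Here $p_{i,y}$ is unattacked. It rejects $k$ and all known arguments present outside $T\cup\{y\}$. So $y$ is accepted, $c$ is rejected, $q_{i,y}$ is accepted, and $\tau$ is rejected.

Lemma 6 completes the proof. $\Box$

For either player there is an acyclic position in which each of her $u$ arguments is live and is a minimal move by itself. Let them all attack the sole attacker of $a$, for $P$, or the sole defender of $a$ against that attacker, for $O$. Then $Z=u!$. So by Theorems 3 and 5, in every game and for both players, the largest value of espionage with $u\ge1$ live arguments is exactly $u!$.

Padding cannot simply be dropped for the respondent.

**Proposition 8.** *In the grounded and existential games, if no live argument of $O$ attacks a known argument, then the value of espionage for $O$ is 1.*

**Proof.** Let $H$ be winnable. Suppose that, for some $Y\subseteq H$, the framework on $K\cup Y$ has a grounded (respectively, stable) extension $E$ containing $a$. The members of $E\cap R$ are live, so they attack no known argument.

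Take any $X\subseteq R$, and consider the framework on $C\cup X\cup(Y\cap E)$. Every argument in it outside $E$ is known, so its attackers in $E$ lie in $E\setminus R$ and are present. In the stable case, the restriction of $E$ is therefore stable. In the grounded case, induction on the order of acceptance shows that all of $E\setminus R$ is accepted.

So $P$ wins by answering any first move with $Y\cap E$, a contradiction. Hence $O$ can always achieve her aim by playing her whole remaining hand, and every blind strategy wins. $\Box$

For example, let $C=\{a\}$, and let $O$ hold one attacker of $a$ and $n$ isolated arguments. The value of espionage is 1, but after padding it is $n!$.

## 6 Audit by Lottery

The factorial rule can be imposed as a standard only if it can be computed. Two natural approaches to computing a random minimal move run into hard problems.

**Proposition 9.** *For $P$ in the grounded game, computing the value of espionage is #P-hard. If a uniformly random minimal move can be generated in expected polynomial time with an NP oracle, then $\Sigma^p_2\subseteq\mathrm{BPP}^{\mathrm{NP}}$.*

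**Proof.** Any Boolean formula over the presence of the arguments in $R$ can be made the condition for effectiveness. Write it with NOR gates, ending in a double negation. Make each gate an argument of the pool, attacked by its inputs, and let $a$ be the output gate. All of $R$ is then live.

Let $\varphi$ be a satisfiable formula on $n\ge1$ variables, and let $R$ be its $2n$ literals. Make a move effective when it has exactly one literal for each variable and satisfies $\varphi$. By Theorem 4, the value is $n!$ times the number of models of $\varphi$. Counting these is #P-hard [Valiant, 1979].

For the second claim we combine saturation [Eiter and Gottlob, 1993] with the multiplication of solutions [Jerrum et al., 1986]. Given $\exists x_1\ldots x_n\forall z_1\ldots z_m\,\varphi$ with $n,m\ge1$, let $R$ consist of all literals and $n+m+1$ further pairs of arguments. Make a move effective when it has exactly one literal for each $x_i$, and one of the following holds:

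1. it has exactly one literal for each $z_j$, and the resulting assignment falsifies $\varphi$;
2. it has all $z$-literals, and it meets every further pair.

There are at most $2^{n+m}$ minimal moves of the first kind. There are none of the second kind if the quantified formula is false, and at least $2^{n+m+1}$ if it is true. So a uniform sample decides the formula with error at most $1/3$. $\Box$

The factorial weights avoid this difficulty, because they fall so quickly that non-minimal moves carry little total weight.

**Theorem 10.** *In every game and for either player, a move of the factorial rule can be generated, with exactly the right probabilities, in expected polynomial time with an $\mathrm{NP}^{AV}$ oracle. An NP oracle suffices when $AV$ is in NP, and in particular for both players in the grounded game.*

**Proof.** Let $L$ be the set of pairs $(S,j)$ such that $S\subseteq U$, the move $S\cup D$ is effective, and $0\le j<(u-|S|)!$. Each such $S$ contains a core, so

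$$|L|\le\sum_{M\text{ a core}}\;\sum_{i=0}^{u-|M|}\binom{u-|M|}{i}(u-|M|-i)!=\sum_{M\text{ a core}}(u-|M|)!\sum_{i=0}^{u-|M|}\frac1{i!}<3Z .$$

Draw uniform members of $L$ until $S$ is a core, which one oracle call can test. Exactly $Z$ members of $L$ pass. So fewer than three draws are expected, and the resulting core has the required distribution. Repeated prefix search then shrinks $S\cup D$ to a minimal effective subset.

To draw from $L$ we use the method of [Bellare et al., 2000], which we spell out to identify the oracle. Encode the pairs as strings of polynomial length $\ell\ge1$, and put $t=\ell+2$. One round proceeds as follows.

1. Choose $m\in\{0,\dots,\ell\}$ uniformly. Choose $h:\{0,1\}^\ell\to\{0,1\}^m$ from a standard $t$-wise independent family.
2. Ask whether $t$ distinct members of $L$ have the same hash value. If so, abandon the round.
3. Choose a hash value and an index $i\in\{1,\dots,t\}$ uniformly. List the members of $L$ with that value by prefix search, and output the $i$th if it exists.

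Given $m$ and an $h$ that passes step 2, each member of $L$ is output with the same probability $1/(t2^m)$. For $m=\lceil\log_2|L|\rceil$, step 2 fails with probability at most

$$\binom{|L|}{t}2^{-m(t-1)}\le\frac{2^m}{t!}\le\frac12 .$$

Hence a round succeeds with probability at least $1/(4t(\ell+1))$, and we repeat until one does.

Every query asks for the existence of polynomially many effective moves that meet a polynomial-time condition. So it is in $\mathrm{NP}^{AV}$, and it is in NP when $AV$ is. $\Box$

This is the oracle that [Maher, 2020] uses to bound the cost of finding any effective move at all.

The *lottery standard* is now as follows. Each player commits to her hand before play. On each turn, fresh public random bits are drawn, and she must play the move that the algorithm of Theorem 10 produces from them. The auditor later opens the commitments and repeats the computations.

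If both players comply, the whole play is a function of the split framework and the random bits. So collusion or espionage can change the play only through a deviation that the audit detects. Removing discretion in this way is an idea also used in collusion-free protocols [Lepinski et al., 2005].

This does not contradict the impossibility argument of [Maher, 2020], because the lottery sometimes forbids a winning move. We can say exactly how much interference is necessary.

Let a *standard* be any rule that uses public random bits, and what the player has seen, to name a nonempty set of permitted effective moves whenever she has one. It has *cost* at most $\beta$ if a compliant spy secures probability $1/\beta$ against every winnable hand. It leaves *advantage* at most $\alpha$ if some compliant blind strategy secures, against every hand, at least $1/\alpha$ times what a compliant spy can secure.

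A justified standard has cost 1, and a standard that makes espionage useless leaves advantage 1.

**Theorem 11.** *At every position and for every $\alpha\in[1,Z]$, some standard leaves advantage at most $\alpha$ and has cost at most $Z/\alpha$. At a tight position, every standard with advantage at most $\alpha$ and cost at most $\beta$ satisfies $\alpha\beta\ge Z$.*

*Consequently, at a tight position, justified standards leave espionage its full value, and the lottery has the least cost of any standard that makes espionage useless.*

**Proof.** For the lower bound, the compliant blind strategy has guarantee at least $1/(\alpha\beta)$, and no guarantee exceeds $1/Z$.

For the construction, choose $\lambda\in[0,1]$ with $\alpha=\lambda Z+1-\lambda$, and toss one public coin at the start. With probability $\lambda$, permit all minimal moves for the rest of the game. Otherwise impose the lottery.

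Let $H$ be winnable, and let $w\ge1/Z$ be the largest probability that the factorial rule secures against it. By Lemma 2, a spy can win with minimal moves. So a compliant spy secures exactly $\lambda+(1-\lambda)w$, which lies between $\alpha/Z$ and $\alpha w$. A blind player can follow the factorial rule whichever way the coin falls, and so secures $w$.

Against a hand that is not winnable, the adversary can force a win, and a spy secures nothing. $\Box$

## 7 Conclusion

For the claimant in the grounded, existential, universal and unrejected games, the value of espionage depends only on the sizes of her minimal moves and the number of her live arguments. Her optimal move probabilities are forced. They exclude non-minimal uses of live arguments, favour small moves without insisting on the smallest, and give no further weight to self-injury. The same rule gives a standard that exposes any deviation, and the value of espionage is the least cost at which a standard can make spying useless.

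These are worst-case results over all finite hidden hands and all play by the adversary. A player who knows more about her adversary may do much better than the lottery. The audit also takes the hands as given, and does not address tampering before they are committed.

We have not determined the value at every unpadded position of the respondent, or at positions that fail the consistency conditions of Theorem 4. There $Z$ is still an upper bound, and Proposition 8 shows that it can be far from the truth. An exact formula for these positions remains open.
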